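# Borel Measurability of Stochastic Extremals on Sets of Exact Dimension

Claude

*Autonomous unpublished manuscript*

Summary: We consider programs with jointly Borel data, a standard Borel parameter space and a complete separable metric decision space. The optimal value is Borel if each nonempty level set has positive σ-finite Hausdorff measure in some dimension, provided that these dimensions are integers or are given by Borel functions of the parameter. Neither σ-finiteness nor this proviso can be omitted. The proof rests on a decomposition theorem: for measures that are jointly Borel on compact sets, a Borel set with σ-finite sections is a countable union of Borel sets with sections of finite measure. We also show that every Borel set whose sections are countable unions of convex subsets of $\mathbb{R}^n$ can be decomposed into countably many Borel sets with convex sections if and only if $n\le3$.

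Kall and Oettli [1] studied the measurability of

$$\Phi(\omega)=\inf\{F(x,\omega)\mid x\in X,\ f(x,\omega)\le 0\},\qquad \inf\emptyset=+\infty,$$

by evaluating the data on a countable dense set. Such a set may miss a thin feasible set. They compensate with semicontinuity together with a Kuhn-Tucker condition or compactness, and for general convex programs they reach only a modified optimal value. The standard later theorems on Borel extrema require lower semicontinuity [2, Ch. 14] or σ-compactness [3].

Here the countable dense set is replaced by a Hausdorff measure, which does detect thin sets. Such a measure is usually not σ-finite, so the selection theorem of Blackwell and Ryll-Nardzewski [5] does not apply to it. Theorem 1 shows that, for measures jointly Borel on compact sets, σ-finiteness on each section is enough, with no uniformity in $\omega$. For counting measure it is essentially the Lusin-Novikov theorem, and for a fixed finite measure it reduces to [5]. For jointly Borel data it yields measurability statements without semicontinuity, convexity or multipliers (Theorem 3).

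Theorem 1 also bears on Maharam's question [6] whether a disintegration into σ-finite measures is uniformly σ-finite. Backs, Jackson and Mauldin [7] showed that under the continuum hypothesis it need not be. They also showed that uniform σ-finiteness implies joint measurability on compact sets. To our knowledge the converse was known only for purely atomic measures. Corollary 1 proves it in general.

The Hausdorff measure of the sections of a Borel set is always measurable for the σ-algebra generated by the analytic sets in the setting of [8], and it is Borel for σ-compact sections [9]. The closest work on selection is the theory of thin sets for capacities and σ-ideals on compact spaces [8], [10], [11], [12]. Lemma 2 and Theorem 4(a) belong to that circle of ideas. We claim no priority for them, nor for the cases of Theorem 1(c) which that theory covers. The results we believe to be new are the decomposition in Theorem 1 for arbitrary measures, the theorems on variable dimension, their consequences for programs, and Theorem 5. Countable unions of convex sets were studied, for closed sets, in [13], and convex Borel sets in [14].

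**1.** Throughout, $\Omega$ is a standard Borel space, $X$ is a complete separable metric space, and $\mathcal K$ is the Polish space of compact subsets of $X$. For $B\subset\Omega\times X$ let $B_\omega=\{x\mid(\omega,x)\in B\}$ and $\pi B=\{\omega\mid B_\omega\ne\emptyset\}$. A *Borel selection* of $B$ on a Borel set $\Omega'$ is a Borel map $\xi:\Omega'\to X$ with $\xi(\omega)\in B_\omega$.

A *kernel* is a family of finite Borel measures $\lambda_\omega$ on $X$ such that $\omega\mapsto\lambda_\omega(E)$ is Borel for every Borel set $E$. Then $\omega\mapsto\lambda_\omega(A_\omega)$ is Borel for every Borel $A\subset\Omega\times X$.

We use the following classical facts, for which see [4].

(S) A map between standard Borel spaces whose graph is analytic is Borel. Injective Borel images of Borel sets are Borel.

(R) A countable cover of a standard Borel space by coanalytic sets can be shrunk to a Borel partition.

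(U) If $\lambda$ is a kernel and $B$ is Borel, then $B$ has a Borel selection on $\{\omega\mid\lambda_\omega(B_\omega)>0\}$ [5].

We also need a dichotomy. Let $Y$ be Polish, let $2\le d<\infty$, and let $H\subset Y^d$ contain no constant tuple. Call $A\subset Y$ *independent* if $A^d\cap H=\emptyset$. Call $H$ *colourable* if countably many independent Borel sets cover $Y$. Fix words $w_n\in d^n$, $n\ge0$, such that every finite word over $d=\{0,\dots,d-1\}$ is an initial part of some $w_n$. Let $G_d$ consist of the tuples $(w_n\,i\,z)_{i<d}$ with $n\ge0$ and $z\in d^{\mathbb N}$.

(D) If $H$ is analytic, then either $H$ is colourable or there is a continuous map $d^{\mathbb N}\to Y$ taking $G_d$ into $H$, but not both.

This is due to Kechris, Solecki and Todorcevic [15] for $d=2$ and to Lecomte [16] in general. The following use of it is standard.

**Lemma 1:** *Let $H\subset\Omega\times Y^d$ be analytic. Suppose that every $H_\omega$ contains no constant tuple and is colourable. Then $\Omega\times Y$ is covered by countably many Borel sets $A$ such that $A_\omega$ is $H_\omega$-independent for all $\omega$.*

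Proof: Give $\Omega$ a compatible Polish topology. Apply (D) to the set of tuples $((\omega,y_1),\dots,(\omega,y_d))$ with $(y_1,\dots,y_d)\in H_\omega$. If the assertion fails, we obtain a continuous map $(\varphi,\psi):d^{\mathbb N}\to\Omega\times Y$ taking $G_d$ into this set.

The map $\varphi$ is constant on each tuple of $G_d$. By induction on $n$, two sequences which agree from coordinate $n$ on are joined by a finite chain of such tuples. Hence $\varphi$ is constant on a dense set, and so has a single value $\omega$. Then $\psi$ takes $G_d$ into $H_\omega$, contrary to (D). q.e.d.

Let $P(X)$ be the Polish space of Borel probability measures on $X$.

**Lemma 2:** *Let $Q\subset\Omega\times P(X)$ be analytic. Suppose that for each $\omega$ some σ-finite measure dominates all members of $Q_\omega$. Then there is a kernel $\lambda$ with $\lambda_\omega(X)\le1$ such that $\nu\ll\lambda_\omega$ for all $(\omega,\nu)\in Q$.*

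Proof: Embed $X$ as a Borel subset of a compact metrizable space. Let $P$ be the compact metrizable space of probability measures on the latter. The variation distance $\|\nu-\nu'\|$ is lower semicontinuous on $P\times P$.

Fix $\varepsilon>0$. The space $L^1$ of a σ-finite Borel measure on $X$ is separable. So each $Q_\omega$ is covered by countably many closed variation balls of radius $\varepsilon/2$. These balls, together with the complement of their union, show that

$$H_\omega=\{(\nu,\nu')\in Q_\omega^2\mid\|\nu-\nu'\|>\varepsilon\}$$

is colourable. By Lemma 1, $Q$ is a union of analytic sets $Q^j$, $j\in\mathbb N$, whose sections have variation diameter at most $\varepsilon$.

Fix $j$ and put

$$C_\omega=\{\kappa\in P\mid\|\kappa-\nu\|\le\varepsilon\ \text{ for all }\nu\in Q^j_\omega\}.$$

This set is compact and nonempty. Let $E\subset P$ be closed. By compactness, $C_\omega\cap E=\emptyset$ if and only if there are finitely many $\nu_1,\dots,\nu_l\in Q^j_\omega$ such that no member of $E$ is within $\varepsilon$ of all of them. The last condition is open in $(\nu_1,\dots,\nu_l)$. Therefore

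(1) $$\{\omega\mid C_\omega\cap E\ne\emptyset\}\ \text{ is coanalytic.}$$

Fix a metric for the topology of $P$. We construct closed sets $P=E_0(\omega)\supset E_1(\omega)\supset\cdots$ meeting $C_\omega$, with each $E_i$ constant on the members of a finite Borel partition of $\Omega$. Given a value of $E_i$, write it as a finite union of closed sets of diameter at most $2^{-i}$. By (1) and (R) we can choose in a Borel way one of them that meets $C_\omega$, and we call it $E_{i+1}(\omega)$. These sets shrink to a point $\kappa^{j,\varepsilon}_\omega\in C_\omega$, which is a Borel function of $\omega$.

Take a convex combination, with fixed positive weights, of all $\kappa^{j,1/l}_\omega$ with $j,l\in\mathbb N$, and let $\lambda_\omega$ be its restriction to $X$. If $E\subset X$, $\lambda_\omega(E)=0$ and $\nu\in Q_\omega$, then $\nu(E)\le1/l$ for every $l$. q.e.d.

**2.** Now let $m_\omega$, $\omega\in\Omega$, be Borel measures on $X$ with values in $[0,\infty]$. We call the family *Borel on compact sets* if $(\omega,K)\mapsto m_\omega(K)$ is Borel on $\Omega\times\mathcal K$.

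For closed $E\subset X$ the map $K\mapsto K\cap E$ is Borel. A Dynkin class argument then shows, for such a family and every Borel $A\subset\Omega\times X$, that

(2) $$(\omega,K)\mapsto m_\omega(K\cap A_\omega)\ \text{ is Borel on }\{(\omega,K)\mid m_\omega(K)<\infty\}.$$

**Theorem 1:** *Let $(m_\omega)$ be Borel on compact sets. Let $B\subset\Omega\times X$ be Borel, and let $m_\omega$ be σ-finite on $B_\omega$ for every $\omega$. Then:*

*(a) The function $\omega\mapsto m_\omega(A_\omega)$ is Borel for every Borel $A\subset B$.*

*(b) $B$ is a union of Borel sets $B^0,B^1,\dots$ with $m_\omega(B^n_\omega)\le n$ for all $n$ and $\omega$.*

*(c) $B$ has a Borel selection on $\{\omega\mid m_\omega(B_\omega)>0\}$.*

Proof: Write $\mu_\omega$ for the restriction of $m_\omega$ to $B_\omega$. Let $Q$ consist of the pairs $(\omega,\nu)$ for which there is $K\in\mathcal K$ with

$$m_\omega(K)<\infty,\qquad \mu_\omega(K)>0,\qquad \nu=\mu_\omega(K\cap\,\cdot\,)/\mu_\omega(K).$$

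By (2), $Q$ is analytic. Since $\mu_\omega$ dominates $Q_\omega$, Lemma 2 provides a kernel $\lambda$.

If $\mu_\omega(E)>0$, then σ-finiteness and inner regularity give a compact $K\subset E\cap B_\omega$ with $0<m_\omega(K)<\infty$. The corresponding member of $Q_\omega$ is carried by $E$, so $\lambda_\omega(E)>0$. Thus

(3) $$\mu_\omega\ll\lambda_\omega\quad\text{for all }\omega.$$

Let $Z\subset\Omega\times\mathcal K^{\mathbb N}$ be the Borel set of all $(\omega,K_1,K_2,\dots)$ with

$$K_j\subset K_{j+1},\qquad m_\omega(K_j)<\infty\ \text{ for all }j,\qquad \lambda_\omega\Big(B_\omega\setminus\bigcup_jK_j\Big)=0.$$

Every section $Z_\omega$ is nonempty. Indeed, $B_\omega$ is an increasing union of Borel sets of finite $m_\omega$-measure, and these can be approximated from within by compact sets with respect to $\lambda_\omega$. Hence, by (S):

(4) A Borel function on $Z$ whose value depends only on $\omega$ is a Borel function of $\omega$.

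On $Z$ we have, by (3),

$$m_\omega(A_\omega)=\lim_j m_\omega(K_j\cap A_\omega)\qquad\text{for Borel }A\subset B.$$

Now (2) and (4) give (a). Statement (c) follows from (a), (3) and (U).

For (b), let $g_\omega$ be a finite-valued density of $\mu_\omega$ with respect to $\lambda_\omega$. Nothing is known yet about its dependence on $\omega$. For $n\ge1$ consider the finite measure $\rho^n_\omega=\min(g_\omega,n)\,\lambda_\omega$.

Let $\mathcal A$ be a countable algebra generating the Borel sets of $X$. On $Z$ we have, for every Borel $E\subset X$,

(5) $$\rho^n_\omega(E)=\lim_j\ \inf_{D\in\mathcal A}\big\{\mu_\omega(K_j\cap E\cap D)+n\lambda_\omega(E\setminus D)\big\}.$$

To see this, note that both measures in the braces are finite. So the infimum is unchanged if $D$ ranges over all Borel sets, and it equals $\int_E\min(g_\omega 1_{K_j},n)\,d\lambda_\omega$. Monotone convergence gives (5).

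By (2), (4) and (5), $\rho^n$ is a kernel. Doob's theorem on measurable densities [17, V.58] provides a Borel function $g_n$ on $\Omega\times X$ with $\rho^n_\omega=g_n(\omega,\cdot)\lambda_\omega$ for all $\omega$. Thus $g_n(\omega,\cdot)=\min(g_\omega,n)$ holds $\lambda_\omega$-almost everywhere. Put

$$B^n=B\cap\{g_n<n\}\quad(n\ge1),\qquad B^0=B\setminus\bigcup_{n\ge1}B^n.$$

For $n\ge1$ we have $g_\omega<n$ almost everywhere on $B^n_\omega$, so $\mu_\omega(B^n_\omega)\le n$. Since $g_\omega$ is finite, $B^0_\omega$ is $\lambda_\omega$-null, hence $\mu_\omega$-null. q.e.d.

**Corollary 1:** *For a family of σ-finite Borel measures $m_\omega$ on $X$ the following are equivalent.*

*(i) The family is Borel on compact sets.*

*(ii) There is a countable Borel partition $(B^n)$ of $\Omega\times X$ such that, for every $n$, the restrictions of the $m_\omega$ to $B^n_\omega$ form a kernel.*

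Proof: For (i) ⇒ (ii) apply Theorem 1 to $B=\Omega\times X$ and make the sets disjoint. For the converse, note that a kernel is Borel on compact sets, because $\{(K,x)\mid x\in K\}$ is closed. q.e.d.

In Maharam's setting $m_\omega$ is carried by $\varphi^{-1}(\omega)$ for a Borel map $\varphi:X\to\Omega$. Under (i), the Borel sets $\{x\mid(\varphi(x),x)\in B^n\}$ cover $X$ and have finite measure for every $m_\omega$. This is uniform σ-finiteness.

For a continuous nondecreasing function $h:[0,\infty)\to[0,\infty)$ let $\mathcal H^h$ be the Hausdorff measure with gauge $h$. We write $\mathcal H^s$ when $h(t)=t^s$. In particular $\mathcal H^0$ is counting measure.

**Corollary 2:** *Let $h_\omega$ be such gauges, with $\omega\mapsto h_\omega(t)$ Borel for every $t$. Then the conclusions of Theorem 1 hold for $m_\omega=\mathcal H^{h_\omega}$ and every Borel set $B$ whose sections are σ-finite for these measures.*

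Proof: Let $\mathcal U$ be the family of finite unions of members of a countable base of $X$. The sets of any countable cover of a compact set $K$ can be enlarged to open sets at arbitrarily small cost. By compactness, finitely many members of $\mathcal U$, each inside a different one of these open sets, still cover $K$. Hence

$$\mathcal H^{h_\omega}(K)=\sup_l\ \inf\ \sum_i h_\omega(\operatorname{diam}U_i),$$

where the infimum runs over the finite covers of $K$ by nonempty sets $U_i\in\mathcal U$ of diameter less than $1/l$. There are only countably many finite subfamilies of $\mathcal U$, and being covered by one is an open condition on $K$. So the family is Borel on compact sets. q.e.d.

**3.** We say that $E\subset X$ has *exact dimension* $s$ if $\mathcal H^s$ is positive and σ-finite on $E$. The number $s$ is unique, since then $\mathcal H^t(E)=0$ for all $t>s$.

Call a Borel set $B\subset\Omega\times X$ *regular* if every nonempty section has an exact dimension $s(\omega)$ and one of the following holds:

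- all the numbers $s(\omega)$ are integers;
- $s$ is the restriction to $\pi B$ of a Borel function $\Omega\to[0,\infty)$.

In the first case no measurability of $s$ is assumed.

**Theorem 2:** *If $B$ is regular, then $\pi B$ is Borel, $s$ is Borel on $\pi B$, and $B$ has a Borel selection on $\pi B$.*

Proof: In the second case apply Corollary 2 with $m_\omega=\mathcal H^{s(\omega)}$. Then $\pi B=\{\omega\mid m_\omega(B_\omega)>0\}$.

In the first case put $s(\omega)=-1$ for empty sections. By (2), the set

$$A_k=\{\omega\mid\exists K\in\mathcal K:\ \mathcal H^k(K)<\infty,\ \mathcal H^k(K\cap B_\omega)>0\}$$

is analytic. It contains $\{s=k\}$ and is contained in $\{s\ge k\}$. Hence $\{s\ge k\}=\bigcup_{l\ge k}A_l$ is analytic. The coanalytic sets $\{s<k\}$ cover $\Omega$. By (R) we may therefore assume that $s\le k$ for a fixed $k$.

Now all sections are σ-finite for $\mathcal H^k$. By Corollary 2, the set $\{s=k\}=\{\omega\mid\mathcal H^k(B_\omega)>0\}$ is Borel and $B$ has a Borel selection on it. On the complement we have $s\le k-1$, and we repeat the argument. After the step $k=0$ only empty sections remain. q.e.d.

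Let $F,f:X\times\Omega\to\mathbb R$ be Borel, and let $\Phi$ be the optimal value defined above. The level sets and the solution set are

$$L^r=\{(\omega,x)\mid f(x,\omega)\le0,\ F(x,\omega)<r\},$$

$$M=\{(\omega,x)\mid f(x,\omega)\le0,\ F(x,\omega)=\Phi(\omega)\}.$$

**Theorem 3:** *Suppose that $L^r$ is regular for every rational $r$. Then $\Phi$ is Borel. Moreover there are countably many Borel maps $\xi_i:\{\Phi<+\infty\}\to X$ with*

(6) $$f(\xi_i(\omega),\omega)\le0,\qquad \Phi(\omega)=\inf_iF(\xi_i(\omega),\omega).$$

*If the Borel set $M$ is regular too, then the set of $\omega$ for which the infimum is attained is Borel, and there is a Borel optimal solution on it.*

Proof: We have $\{\Phi<r\}=\pi L^r$. By Theorem 2 this set is Borel, and $L^r$ has a Borel selection $\xi_r$ on it. Patching the $\xi_r$ together gives a feasible Borel map on $\{\Phi<+\infty\}$. Use that map to extend every $\xi_r$ to this set. The extended maps satisfy (6). Since $\Phi$ is Borel, so is $M$, and the last assertion is Theorem 2 again. q.e.d.

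Formula (6) takes the place of the countable formula of [1]. The test points now move with $\omega$ and are exactly feasible. If the parameter is a measurable function on an arbitrary measurable space, composition gives a measurable optimal value there, without completion.

**Corollary 3:** *Let $X$ be a Borel subset of $\mathbb R^n$, and let $F$ and $f$ be Borel. Suppose that for each $\omega$ one of the following holds.*

*(a) $X$ is a countable union of convex sets, on each of which $F(\cdot,\omega)$ and $f(\cdot,\omega)$ are quasiconvex.*

*(b) $X$ is a countable union of sets, on each of which the two functions are semialgebraic, or more generally definable in a common o-minimal expansion of the real field.*

*(c) $F(\cdot,\omega)$ is upper semicontinuous on the feasible set, and every nonempty relatively open subset of the feasible set has an exact integer dimension.*

*Then $\Phi$ is Borel and (6) holds. If (a) or (b) holds for each $\omega$, there is a Borel optimal solution on the Borel set where an optimum exists.*

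Proof: Regard the level sets as subsets of $\mathbb R^n$. A nonempty convex set has the dimension of its affine hull as exact dimension. A nonempty definable set is a finite union of $C^1$ submanifolds [18], so it too has an exact integer dimension. A countable union of such sets has the largest of their dimensions as exact dimension.

In cases (a) and (b), the sets $L^r_\omega$ and $M_\omega$ are such unions or are empty. In case (c), $L^r_\omega$ is relatively open in the feasible set. So the proof of Theorem 3 applies. q.e.d.

The pieces in (a) and (b) may depend on $\omega$ in an arbitrary way. For jointly Borel convex programs, (a) gives the measurability of the true optimal value. In (c), a geometric property of the feasible set replaces the Kuhn-Tucker condition.

**4.** We turn to the hypotheses. In [1] the data need only be measurable for each fixed $x$. This does not suffice here, even for convex programs.

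Let $X$ be the closed unit disc, $\Omega$ its boundary, and $h:\Omega\to\{0,1\}$ a nonmeasurable function. Put $f(x,\omega)=\|x-\omega\|^2$, put $F(\omega,\omega)=h(\omega)$, and put $F(x,\omega)=0$ for $x\ne\omega$. Both functions are convex in $x$ and Borel in $\omega$, but $\Phi=h$.

The conditions on measure and dimension are essential as well. Let $\mathcal N$ be the Baire space of sequences of nonnegative integers. There are closed sets $C\subset\mathcal N\times\mathcal N$ of each of the following two kinds [4]:

(I) $\pi C$ is not Borel;

(II) all sections are nonempty, but there is no Borel selection on $\mathcal N$.

We use the same names for Borel subsets of $\mathcal N\times X$.

**Theorem 4:** *(a) Let $m$ be a single measure which is Borel on compact sets, and let $S\subset X$ be Borel. Suppose that every Borel subset of $S$ of positive measure contains one of finite positive measure. If $m$ is not σ-finite on $S$, then there are Borel sets $B\subset\mathcal N\times S$ of kinds (I) and (II) whose nonempty sections all have positive measure.*

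*(b) There are Borel sets $B\subset\mathcal N\times\mathbb R^2$ of kinds (I) and (II) such that every nonempty section satisfies $0<\mathcal H^s(B_\omega)<\infty$ for some $s=s(\omega)\in(0,1)$.*

Proof: (a) Take a maximal disjoint family of compact subsets of $S$ of finite positive measure. It is uncountable, since otherwise $m$ would be σ-finite on $S$. Hence the Borel set

$$\mathcal L=\{K\in\mathcal K\mid m(K)<\infty,\ m(K\cap S)>0\}$$

is not a countable union of families whose members meet pairwise.

Disjointness is an open relation on $\mathcal K$. By Feng's theorem [19], an open graph on an analytic set is countably chromatic or has a complete subgraph on a Cantor set. So there is a continuous map $y\mapsto K_y$ from $\mathcal N$ into $\mathcal L$ with pairwise disjoint values.

By (S), the set $S'=S\cap\bigcup_yK_y$ is Borel, and the index $y(x)$ with $x\in K_{y(x)}$ is a Borel function on $S'$. For $C$ of kind (I) or (II) put

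$$B=\{(\omega,x)\mid x\in S',\ (\omega,y(x))\in C\}.$$

Its nonempty sections have positive measure, and $\pi B=\pi C$. A Borel selection of $B$ would give one of $C$.

(b) Code $y\in\mathcal N$ by the binary sequence $(a_i)_{i\ge1}=1^{y_0}0\,1^{y_1}0\cdots$, and put $e(y)=\sum_i a_i4^{-i^2}$. The map $e$ is continuous and strictly increasing for the lexicographic order. Its values lie in the set $D\subset[0,\frac13]$ of all such binary sums. For every $i$, this set is covered by $2^i$ intervals of length $4^{-i^2}$. Thus $\delta^{-o(1)}$ intervals of length $\delta$ suffice as $\delta\to0$.

For $t\in[0,\frac13]$ put $r(t)=\frac13-\frac t4$ and

$$\Gamma_t=\Big\{(1-r(t))\sum_{i\ge0}b_i\,r(t)^i\ \Big|\ b_i\in\{0,1\}\Big\},\qquad \sigma(t)=\frac{\log2}{\log(1/r(t))}.$$

The self-similar Cantor set $\Gamma_t$ has finite positive $\mathcal H^{\sigma(t)}$-measure, and $\sigma$ is strictly decreasing. For $C$ as before, let

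$$B=\{(\omega,t,x)\mid t\in e(C_\omega),\ x\in\Gamma_t\}.$$

This set is Borel and of the same kind as $C$.

A nonempty closed subset of $\mathcal N$ has a lexicographically least element. So, for $\omega\in\pi C$, the set $e(C_\omega)$ has a minimum $t_0$. Fix $t_1$ with $t_0<t_1\le\frac13$. For $t\ge t_1$, the set $\Gamma_t$ is covered by $O(\delta^{-\sigma(t_1)})$ intervals of length $\delta$, uniformly in $t$. Also, $\Gamma_t$ is a Lipschitz function of $t$ in the Hausdorff distance. Therefore

$$\{(t,x)\mid t\in D,\ t\ge t_1,\ x\in\Gamma_t\}$$

is covered by $\delta^{-\sigma(t_1)-o(1)}$ squares of side $\delta$, and is $\mathcal H^{\sigma(t_0)}$-null. Letting $t_1$ decrease to $t_0$, we get

$$\mathcal H^{\sigma(t_0)}(B_\omega)=\mathcal H^{\sigma(t_0)}(\Gamma_{t_0})\in(0,\infty).$$

q.e.d.

By Howroyd's theorem [20], the measures $\mathcal H^s$ have the subset property assumed in (a). Together with Corollary 2 this gives a characterization. A Borel set $S\subset X$ is σ-finite for $\mathcal H^s$ if and only if every Borel family of subsets of $S$ of positive $\mathcal H^s$-measure has a Borel selection.

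In either part of Theorem 4, the program with $F\equiv0$ and $f=1-1_B$ has a non-Borel optimal value when $B$ is of kind (I).

**5.** One might try to prove Corollary 3(a) by choosing the convex pieces measurably and treating them one at a time. We finally determine when the pieces can be so chosen. Call a set *σ-convex* if it is a countable union of convex sets.

**Theorem 5:** *Let $n\le3$, and let $B\subset\Omega\times\mathbb R^n$ be a Borel set with σ-convex sections. Then $B$ is a countable union of Borel sets with convex sections.*

*For $n\ge4$ this fails even without a parameter. There is a $G_\delta$ subset of $\mathbb R^4$ which is the union of two convex sets but is not a countable union of convex Borel sets.*

Proof: We first show that, in any fixed dimension $n$, the assertion with a parameter follows from the assertion without one. Let $H_\omega$ consist of the $(n+1)$-tuples of points of $B_\omega$ whose convex hull is not contained in $B_\omega$. The set $H$ is analytic. If each $B_\omega$ is a countable union of convex Borel sets, then each $H_\omega$ is colourable. By Lemma 1 and Carathéodory's theorem, $B$ is a countable union of Borel sets $A$ with

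(7) $$\operatorname{conv}A_\omega\subset B_\omega\quad\text{for all }\omega.$$

Property (7) is $\Pi^1_1$ on $\Sigma^1_1$. By the first reflection theorem [4, 35.10], every analytic set with this property lies in a Borel set with this property. The sectionwise convex hull of an analytic set satisfying (7) is analytic and satisfies (7). Starting from $A$, we alternate the two operations. The union of the resulting increasing sequence is a Borel set between $A$ and $B$ with convex sections.

It remains to treat a σ-convex Borel set $S\subset\mathbb R^n$. For $n=1$ there is nothing to prove, since intervals are Borel. Let $n\in\{2,3\}$, and assume the assertion in lower dimensions.

We may take the convex pieces of $S$ to be bounded. A piece without interior lies in a hyperplane, and the induction hypothesis applies to the intersection of $S$ with that hyperplane. So let $K$ be the closure of a piece with interior. Then $\operatorname{int}K\subset S$. It suffices to cover $S\cap\partial K$ by countably many convex Borel subsets of $S$.

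The body $K$ has at most countably many faces of dimension $n-1$. Let $\Pi$ be the union of their hyperplanes. The induction hypothesis takes care of $S\cap\Pi$. Put

$$R=(S\cap\partial K)\setminus\Pi.$$

If $n=2$, the open segment between two points of $R$ lies in $\operatorname{int}K$. Then $R\cup\operatorname{int}K$ is convex, and we are done.

Let $n=3$, and call the one-dimensional faces of $K$ edges. The open segment between two points of $R$ lies in $\operatorname{int}K$ or in an edge. Hence $A\cup\operatorname{int}K$ is convex whenever $A\subset R$ meets every edge in a convex set. We cover $R$ by countably many Borel sets $A$ of this type. Each point of $R$ is either an extreme point of $K$ or a relatively interior point of exactly one edge.

Consider first the relatively interior points. A segment $[x,y]\subset K$ fails to be a face exactly when its midpoint is the midpoint of two points of $K$ which are not both in $[x,y]$. This is a σ-compact condition, so the edges form a standard Borel space.

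The planes making up $\Pi$ support $K$. So the relative interior of an edge either lies in $\Pi$ or misses it, and in both cases it meets $R$ in a σ-convex set. Apply the case $n=1$, with the edge as parameter. Distinct edges have disjoint relative interiors, so by (S) we obtain Borel subsets of $R$. Each of them meets every edge in a possibly empty interval.

Consider next the extreme points in $R$. Join two of them if they are the endpoints of an edge. This is a Borel graph. At a vertex of degree at least three, the initial thirds of three edges form a triod. Triods at different vertices are disjoint. Since $\partial K$ is a two-dimensional sphere, Moore's theorem [21] shows that there are only countably many such vertices, and we take them as singletons.

The remaining graph has degree at most two. It therefore has a Borel colouring with three colours [15, Prop. 4.6]. Each colour class meets each edge in at most one point. This completes the proof for $n\le3$.

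For the example, let $\gamma(t)=(t,t^2,t^3,t^4)$ and $K=\operatorname{conv}\gamma([0,1])$. The nonnegative polynomials $(\tau-s)^2$ and $(\tau-s)^2(\tau-t)^2$ in $\tau$ show that every $\gamma(s)$ is an extreme point of $K$ and every segment $[\gamma(s),\gamma(t)]$ is a face.

Identify $2^{\mathbb N}$ with the Cantor set in $[0,1]$. Obtain $S$ from $K$ by deleting the open segments between $\gamma(s)$ and $\gamma(t)$ for all $(s,t)\in G_2$. Since $G_2$ is σ-compact, $S$ is a $G_\delta$ set.

The graph $G_2$ is acyclic [15]. So its vertices split into two independent sets $V_0$ and $V_1$, which need not be Borel. Put $S_i=S\setminus\gamma(V_i)$. Then $S=S_0\cup S_1$.

Each $S_i$ is convex. Indeed, suppose that a point strictly between two distinct points $x,y\in S_i$ is missing from $S_i$. It is not extreme, so it lies in a deleted open segment. The closure of that segment is a face, so $x$ and $y$ are its two endpoints. But one of these endpoints belongs to $\gamma(V_i)$, a contradiction.

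On the other hand, the inverse image under $\gamma$ of any convex subset of $S$ is independent for $G_2$. A countable cover of $S$ by convex Borel subsets would thus make $G_2$ colourable, contrary to (D). For $n>4$, embed $S$ affinely in $\mathbb R^n$. q.e.d.

Thus in dimension four and higher the convex pieces need not admit a Borel choice. By Corollary 3, the optimal value and an optimal solution, where one exists, are Borel nevertheless.
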